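# The price of the frequency axis in Gramian-weighted interpolatory model reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model reduction scheme of Jonas and Bamieh, which interpolates on the imaginary axis and takes its barycentric weights from a linear least-squares problem. We ask how close it comes to $H_2$-optimal reduction when its frequencies are chosen in the best possible way. For stable single-output systems with $n$ states, we compare the error obtained with $r$ frequencies to the optimal error at order $m$. For $2\le m\le r\le n/10$, the worst-case approximation factor is at least a constant times $1+\sqrt{nm/(r(r-m+1))}$. We prove matching upper bounds when $n\ge m^2r^2$, when $r=m$, and when $m$ is fixed. In particular, the loss at equal order is of order $\sqrt n$, and the number of frequencies needed for a constant factor is $\sqrt{nm}$ up to a factor $\log^{3/2}(2m)$. If interpolation points in the right half-plane are allowed, $m$ points suffice.

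## I. Introduction

Interpolatory methods reduce a linear system by matching its transfer function at a few points, and their accuracy depends on where those points lie. An $H_2$-optimal model interpolates at the mirror images of its own poles [3], which lie in the open right half-plane. Methods descended from the AAA algorithm [2] usually interpolate on the imaginary axis, where the next point can be found by a one-dimensional search.

Jonas and Bamieh [1] introduced a method of the second kind. Its weights minimize a linearized $L_2$ error and are computed from the controllability Gramian. They proved that the method preserves stability and that the linearized error never increases. They also proposed three rules for selecting frequencies, and observed accuracy comparable to balanced truncation. They motivate the restriction to the axis by the fact that the frequency response determines the system. For one output their model is the SVD–Krylov projection of Gugercin [4]. The matching of second-order information behind its stability goes back to Mullis and Roberts [5] and to covariance equivalent realizations [6].

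These works do not determine what the restriction to the axis costs. The convergence results for AAA in [7] concern special classes of functions on an interval. The lower bounds in [8], [9] concern the optimal $H_2$ error itself, rather than the distance of a method from that optimum.

In this work we bound that distance, taking the best of all frequency sets. The contributions are the following.

- An explicit real system with $n$ states on which balanced truncation to order two has error $O(\delta)$, while every set of at most $c\delta\sqrt n$ frequencies gives error at least $1/10$. Here $c$ is an absolute constant and $\delta$ is any sufficiently small positive number (Theorem 1).
- A lower bound on the approximation factor for all $2\le m\le r\le n/10$ (Theorem 2). It applies to every selection rule, including adaptive and randomized ones.
- Upper bounds for stable single-output systems (Theorems 3 and 4). They match the lower bound in the cases listed in Corollary 1. They are existence results, since the frequencies are built from the poles of the system and of a comparison model.

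Section II formulates the problem and summarizes the results. Section III derives an identity for the error, which is used in both directions. Section IV proves the lower bounds and Section V constructs good frequencies. Section VI discusses what remains open. Technical lemmas are proved in the Appendix.

## II. Problem formulation and main results

**Notation 1.** The system $G(s)=C(sI-A)^{-1}B$ has $n$ states, one output and any number of inputs, and $A$ is Hurwitz. Complex entries are allowed. We omit the feedthrough term, which the method reproduces exactly. The controllability Gramian is $\Theta$, and
$$\|G\|^2=\frac1{2\pi}\int_{\mathbb R}\|G(j\omega)\|_F^2\,d\omega .$$
We write $e_m(G)$ for the infimum of $\|G-G_m\|$ over stable systems $G_m$ with $m$ states. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants.

**Notation 2.** For a set $\Omega=\{\omega_1,\dots,\omega_r\}\subset\mathbb R$, let $\mathcal A=\operatorname{diag}(j\omega_i)$ and let $\mathcal C$ have rows $C(j\omega_iI-A)^{-1}$. Put $X(s)=\mathcal C(sI-A)^{-1}B$ and $\Pi=\mathcal C\Theta\mathcal C^*$. The weights of [1] minimize $\|G-\mathbb WX\|$, that is, they solve
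$$\mathbb W\Pi=C\Theta\mathcal C^*.$$
With $\mathbf 1$ the column of ones, the reduced model is
$$R=R_\Omega=\mathbb W(sI-A_r)^{-1}B_r,\qquad A_r=\mathcal A-\mathbf 1\mathbb W,\qquad B_r=\mathcal CB .$$
Its error is $E=G-R$.

For one output the tangential directions of [1] are scalars, and we have absorbed them into $\mathbb W$. The matrix $\Pi$ is invertible whenever $r$ is at most the McMillan degree of $G$ [1, Lemma 4]. Otherwise any solution $\mathbb W$ may be used.

**Problem 1.** For $m\le r$, find the smallest number $\kappa=\kappa(n,m,r)\ge1$ such that every $G$ as in Notation 1 satisfies
$$\inf_{|\Omega|\le r}\|G-R_\Omega\|\le\kappa\,e_m(G).$$

The answer is governed by the quantity
$$\Phi=\frac{nm}{r(r-m+1)} .$$
Theorem 2 shows that $\kappa^2\gtrsim1+\Phi$ for $2\le m\le r\le n/10$. Theorems 3 and 4 show that, for all $1\le m\le r$,
$$\kappa^2\le16n\qquad\text{and}\qquad\kappa^2\lesssim\Phi+m^3 .$$
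When $r$ exceeds a constant multiple of $m\log(2m)$, Theorem 4 also gives $\kappa^2\lesssim1+\Phi\log^3(2m)$.

The lower bounds use real SISO systems and allow arbitrary frequency sets. The upper bounds may produce complex models. Real systems have real models with the same bounds and at most twice as many frequencies (Remark 2).

## III. An identity for the error

For a rational function $f$, let $[f]$ be the sum of its principal parts at poles in the open left half-plane. If $f$ is strictly proper and has no imaginary poles, then $[f]$ is its orthogonal projection onto $H_2$. Let $\mathcal F_\Omega$ be the space of proper scalar rational functions whose poles are simple and lie in $j\Omega$.

The next lemma is a consequence of Gramian matching, in the spirit of [5], [6].

**Lemma 1.**

(a) For every $\phi\in\mathcal F_\Omega$ we have $\phi E=[\phi G]-[\phi R]$ and
$$\|\phi E\|\le2\|[\phi G]\|.\tag{1}$$

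(b) Suppose $\Pi$ is invertible. Let $\psi$ be a proper scalar rational function with all poles in the open right half-plane. Then there is a strictly proper $\phi\in\mathcal F_\Omega$, depending linearly on $\psi$, such that
$$[\psi G]=[\psi E]+[\phi G]-\phi E,\qquad\|[\phi G]\|=\|[\psi R]\|.\tag{2}$$

*Proof.* We have $\mathcal A\mathcal C-\mathcal CA=\mathbf 1C$, so $A_r\Pi=\mathcal CA\Theta\mathcal C^*$. As in [1], this gives $A_r\Pi+\Pi A_r^*=-B_rB_r^*$. Hence
$$\int_0^te^{A_r\tau}B_rB_r^*e^{A_r^*\tau}d\tau=\Pi-e^{A_rt}\Pi e^{A_r^*t}\preceq\Pi .$$
Thus $X_r=(sI-A_r)^{-1}B_r$ lies in $H_2$, and $\|cX_r\|\le\|cX\|$ for every row vector $c$.

Next, $(sI-\mathcal A)X=B_r-\mathbf 1G$ and $(sI-\mathcal A)X_r=B_r-\mathbf 1R$. Writing $\phi=c_0+c(sI-\mathcal A)^{-1}\mathbf 1$, we obtain
$$\phi G=(c_0G-cX)+c(sI-\mathcal A)^{-1}B_r,$$
$$\phi R=(c_0\mathbb W-c)X_r+c(sI-\mathcal A)^{-1}B_r .$$
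The first terms on the right are $[\phi G]$ and $[\phi R]$, so subtraction gives the identity in (a). By the choice of $\mathbb W$, the function $(c_0\mathbb W-c)X$ is the orthogonal projection of $[\phi G]$ onto the span of the rows of $X$. Therefore $\|[\phi R]\|\le\|[\phi G]\|$, and (1) follows.

For (b), choose coordinates in which $\Pi=I$, so that $A_r+A_r^*=-B_rB_r^*$. The controllable subspace is then invariant under both $A_r$ and $A_r^*$, and $A_r$ is Hurwitz on it because $X_r\in H_2$. So the Gramian of $(A_r,B_r)$ is the orthogonal projection $P$ onto this subspace. Take $c_0=0$ and $c=-\mathbb W\psi(A_r)P$. Then $[\phi R]=[\psi R]$, and
$$\|[\phi G]\|^2=cc^*=cPc^*=\|[\phi R]\|^2 .$$
Part (a) now gives (2). ∎

**Remark 1.** The proof of (a) also applies when the points $j\omega_i$ are replaced by points in the right half-plane, as in [4]. Take the mirror images of the poles of a model $G_m$ with $m$ distinct poles, and let $\phi$ be the all-pass function with poles at these points. Then $[\phi G_m]=0$, so $\|E\|\le2\|G-G_m\|$. Such models are dense, so the analogue of $\kappa(n,m,m)$ is at most $2$. The losses below are therefore due to the restriction to the axis.

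## IV. Lower bounds for every choice of frequencies

Throughout this section we use the orthonormal Laguerre basis of $H_2$,
$$\ell_t(s)=\frac{\sqrt2}{s+1}z^t,\qquad z=z(s)=\frac{s-1}{s+1},\qquad t\ge0 .$$

### A. A second-order system with an echo

The basic example is $\ell_1+\delta\ell_{N-1}$, a second-order system followed by a faint echo. Multiplication by a function with imaginary poles spreads the echo over $N$ basis functions, where it outweighs the second-order part.

To quantify this we use a result of Halász [10]: for each $d\ge1$ there is a polynomial $H$ of degree at most $d$ with $H(0)=1$, $H(1)=0$ and $|H|\le e^{2/d}$ on the unit disc. The resulting endpoint estimate for exponential sums is of a known type; see [11].

**Lemma 2.** There is an absolute constant $c_1\ge3$ with the following property. Let $K,N\ge1$ be integers, let $0<\delta\le1$, and suppose $\delta\sqrt N\ge c_1K$. Let $\phi=q/p$, where $q$ and $p$ are polynomials of degree at most $K$, all zeros of $p$ are imaginary, and $q(1)=0$. Then $v=[\phi(\ell_1+\delta\ell_{N-1})]$ satisfies
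$$|\langle v,\ell_0\rangle|+|\langle v,\ell_1\rangle|+2|\phi'(1)|\le\|v\|/20 .$$

*Proof.* As a function of $z$, $\phi$ is proper, vanishes at $z=0$, and has a denominator $\prod_{i=1}^K(z-\zeta_i)$ with $|\zeta_i|=1$. Define $(u_t)_{t\in\mathbb Z}$ by
$$\phi=\sum_{t\ge0}u_tz^{-t}\quad(|z|>1),\qquad\phi=-\sum_{t<0}u_tz^{-t}\quad(|z|<1).$$
If $Q=\sum Q_iz^i$ is a multiple of the denominator, then $Q\phi$ is a polynomial. Comparing the two expansions gives $\sum_iQ_iu_{t+i}=0$ for all $t$.

Take $d=\lfloor N/(2K)\rfloor$ and $Q=\prod_iH(z/\zeta_i)$. Then $Q_0=1$ and $\deg Q\le N/2$. By Parseval's identity,
$$\sum_{i\ge1}|Q_i|^2\le\varepsilon^2:=e^{4K/d}-1\lesssim K^2/N .$$
Hence $|u_t|^2\le\varepsilon^2\sum_{1\le i\le N/2}|u_{t+i}|^2$. The polynomial $z^{Kd}\prod_iH(\zeta_i/z)$ gives the same estimate with $u_{t-i}$ in place of $u_{t+i}$.

Put $U^2=\sum_{t=1}^{N-3}|u_t|^2$, and take $c_1$ large enough that $\varepsilon\le1$. These estimates give
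$$|u_0|,\ |u_1|,\ |u_{N-2}|\le\varepsilon U,\qquad|u_{-1}|,\ |u_{N-1}|\le2\varepsilon U .$$
Now
$$v=u_0\ell_1+u_1\ell_0+\delta\sum_{t=0}^{N-1}u_t\ell_{N-1-t},\qquad2\phi'(1)=-u_{-1}.$$
So $\|v\|\ge\delta U$, and the sum to be estimated is at most $7\varepsilon U\lesssim\|v\|/c_1$. ∎

**Theorem 1.** Let $0<\delta\le1$ and $1\le r\le\delta\sqrt n/c_1$. The real $n$-state system
$$G(s)=\frac{\sqrt2}{s+1}\left(\frac{s-1}{s+1}+\delta\Big(\frac{s-1}{s+1}\Big)^{n-1}\right)$$
has $e_2(G)\le\delta$, but $\|G-R_\Omega\|\ge1/10$ whenever $|\Omega|\le r$. If $\delta$ is below an absolute constant, its balanced truncation of order two has error $\lesssim\delta$.

*Proof.* Since $G=\ell_1+\delta\ell_{n-1}$, we have $e_2(G)\le\delta$. For a unit vector $(a_0,a_1)\in\mathbb C^2$, put
$$\psi=(1-z^{-1})\big(a_0+(a_0+a_1)z^{-1}\big).\tag{3}$$
Its only pole is $s=1$, and $|\psi|\le5/|1-s|$ on the axis. By linearity we can choose $(a_0,a_1)$ so that the function $\phi$ of Lemma 1(b) has $\phi(1)=0$.

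Let $P$ be the orthogonal projection onto the span of $\ell_0$ and $\ell_1$. Then
$$P[\psi G]=a_0\ell_1+a_1\ell_0,\qquad P(\phi E)=2\phi'(1)\langle E,\ell_0\rangle\ell_1 .$$
Suppose that
$$\|E/(1-s)\|\le1/10,\qquad|\langle E,\ell_0\rangle|\le1 .\tag{4}$$
Then $\|\psi E\|\le1/2$, and $\|[\phi G]\|\le\|\psi R\|\le5\sqrt2+1/2<8$. Applying $P$ to (2) and using Lemma 2 gives $1\le1/2+8/20$, which is false. So (4) fails, and $\|E\|>1/10$.

For balanced truncation, let $(\lambda_i,f_i)$ be the normalized real eigenpairs of the self-adjoint Hankel operator of the impulse response $g$, ordered by decreasing $|\lambda_i|$. The expansion $g(t+\tau)=\sum\lambda_if_i(t)f_i(\tau)$ gives a balanced realization with cross Gramian $\operatorname{diag}(\lambda_i)$. In this realization
$$B_i=\sqrt{|\lambda_i|}\,\frac{\langle g,f_i\rangle}{\lambda_i},\qquad C_i=\operatorname{sgn}(\lambda_i)B_i,\qquad(\lambda_i+\lambda_k)A_{ik}=-B_iC_k .$$
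At $\delta=0$ the nonzero eigenvalues are $(-1\pm\sqrt5)/(2\sqrt2)$. The echo changes the Hankel operator by at most $\sqrt2\,\delta$ in norm, and changes $g$ by $\delta$ in $L_2$. So the two dominant eigenpairs move by $O(\delta)$, uniformly in $n$. The truncated realization is thus within $O(\delta)$ of a fixed stable realization of $\ell_1$, which proves the last claim. ∎

### B. Arbitrary orders

We now place several copies of the example at widely separated frequencies, so that they compete for interpolation points. Two further blocks use up the rest of the order $m$, and force the method to spend almost as many points on them.

**Theorem 2.** If $2\le m\le r\le n/10$, then $\kappa(n,m,r)^2\gtrsim1+\Phi$. This remains true when Problem 1 is restricted to real SISO systems.

*Proof.* Put
$$k=r-m+1,\qquad l=\min\{k,\lfloor m/2\rfloor\},\qquad m'=\lfloor(m-2l)/2\rfloor,$$
$$N=\lfloor n/(2l)\rfloor,\qquad K=\lceil20k/l\rceil,\qquad\delta=c_1K/\sqrt N .$$
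Since $l\ge\min\{k,m\}/3\ge km/(3r)$, we have $\delta^2\lesssim k^2/(nl)\le3/\Phi$. If $\delta>1$, the claim follows from $\kappa\ge1$. So assume $\delta\le1$.

For $0<\epsilon<1$ let $\ell_t^\epsilon(s)=\epsilon^{-1/2}\ell_t(s/\epsilon)$. Define the blocks
$$g_1=\dots=g_l=\ell_1+\delta\ell_{N-1},\qquad g_0=g_{l+1}=m\,\ell^\epsilon_{m'-1}+\delta\ell_r,$$
omitting the term $m\,\ell^\epsilon_{m'-1}$ if $m'=0$. Set
$$G(s)=\sum_{i=0}^{l+1}g_i(s-j\nu_i),\qquad\nu_i=\Lambda\Big(i-\frac{l+1}2\Big).$$
This system is real. Its degree is $lN+2(m'+r+1)$, which exceeds $r$ and is at most $n$. Deleting the terms containing $\delta$ leaves a system of order at most $m$. The blocks become orthogonal as $\Lambda\to\infty$, so $e_m(G)\le2\delta\sqrt l$ for large $\Lambda$.

We claim that, for $\epsilon$ small and then $\Lambda$ large, every $\Omega$ with $|\Omega|\le r$ gives $\|E\|\ge\sqrt l/20$. This yields $\kappa\ge1/(40\delta)$, as required. Suppose instead that $\|E\|<\sqrt l/20$ for some choice of $\Omega$ along a sequence $\Lambda\to\infty$. We pass to subsequences freely. When working at block $i$, we translate $s$ so that $\nu_i=0$.

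*Step 1: localization.* We may assume that $|\Omega|$ is constant and that, at each block, each frequency either converges or escapes to infinity. Let $r_i$ be the number that converge at block $i$. Put $p_i=\prod(s-j\omega)/(1+j\omega)$, with the product taken over their limits $\omega$.

Let $\mathcal K_i$ be the space of strictly proper rational functions whose denominator divides that of $g_i$. After translating each block, we regard
$$V=\{[\phi G]:\phi\in\mathcal F_\Omega\text{ strictly proper}\}$$
as a subspace of the fixed space $\bigoplus_i\mathcal K_i$. We may assume that it converges to a subspace $V_\infty$. Put $d_i=\dim(V_\infty\cap\mathcal K_i)$. Then
$$\sum_ir_i\le r,\qquad\sum_id_i\le r.\tag{5}$$

We show the following. *If $d_i<\deg g_i$, and $\phi\in\mathcal F_\Omega$ is a sequence of strictly proper functions with $\|[\phi G]\|$ bounded, then a subsequence converges at block $i$ to $q/p_i$, where $q$ is a polynomial of degree at most $d_i$.* The convergence is locally uniform off the imaginary axis.

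We may assume that $\phi\ne0$ and that each zero of its numerator converges or escapes. Write $\phi=t\,u\,q_\Lambda/p_\Lambda$. Here $t$ is a scalar, $p_\Lambda\to p_i$, and $q_\Lambda$ is the monic polynomial, of degree $d$ say, formed from the convergent zeros. The factor $u$ collects the escaping zeros and poles and tends to $1$ locally uniformly. If $t\to0$, take $q=0$. Otherwise we may assume that $|t|$ is bounded below.

For any polynomial $\tilde q$ of degree less than $d$, the function $\tilde\phi=\phi\tilde q/(tq_\Lambda)$ is strictly proper and lies in $\mathcal F_\Omega$. The multiplier $\tilde q/(tq_\Lambda)$ tends to zero near the poles of every other block. Therefore
$$[\tilde\phi G]\longrightarrow[\tilde qg_i/p_i]\in V_\infty\cap\mathcal K_i .$$
The map $\tilde q\mapsto[\tilde qg_i/p_i]$ is injective on polynomials of degree less than $\deg g_i$. So $\min\{d,\deg g_i\}\le d_i$, which forces $d\le d_i$. The same injectivity shows that $[uq_\Lambda g_i/p_\Lambda]$ has a nonzero limit. Hence $t$ is bounded, and the assertion follows.

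*Step 2: each outer block has $r_i,d_i\ge m'-1$.* Suppose that $i\in\{0,l+1\}$ and $\min\{r_i,d_i\}\le m'-2$. In this step the constants in $O(\cdot)$ may depend on $n,m,r$, but not on $\epsilon$ or on the sequence.

For a unit vector $a\in\mathbb C^{m'}$, apply Lemma 1(b) to
$$\psi=\sum_{t=0}^{m'-1}a_tz(s/\epsilon)^{-t}.$$
On the axis $|\psi|\le\sqrt{m'}$, so $\|[\phi G]\|=O(1)$. Since $d_i\le r<\deg g_i$, Step 1 applied to a basis gives $\phi\to q/p_i$, with $q$ linear in $a$. Choose $a$ so that $s^{m'-1}$ divides $q$. We claim that
$$q/p_i=O(\epsilon)\quad\text{on the discs }|s\pm\epsilon|\le\epsilon/2.\tag{6}$$

Let $P_\epsilon$ be the orthogonal projection onto the span of $\ell_0^\epsilon,\dots,\ell^\epsilon_{m'-1}$. Its restriction to the span of $\ell_0,\dots,\ell_r$ has norm $O(\sqrt\epsilon)$. If $d_i\le m'-2$, then $q=0$ and (6) holds.

Otherwise $r_i\le m'-2$. The two spans are nearly orthogonal, so $\|[qg_i/p_i]\|=O(1)$ implies $\|[q\ell_r/p_i]\|=O(1)$. Thus the first $r+1$ Taylor coefficients of $q/p_i$ at $s=-1$ are $O(1)$. The coefficients of $p_i$ are $O(1)$ and $\deg q\le r$, so the coefficients of $q$ are $O(1)$. On the two discs, $q=O(\epsilon^{m'-1})$, while each factor of $p_i$ has modulus $\gtrsim\epsilon$. This proves (6).

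By (6) and Cauchy's estimates, both $[\phi\ell^\epsilon_{m'-1}]$ and $P_\epsilon(\phi E)$ have norm $O(\epsilon)$ in the limit. Also $[\psi\ell^\epsilon_{m'-1}]=\sum_ta_t\ell^\epsilon_{m'-1-t}$ has norm one. Applying $P_\epsilon$ to (2) and letting $\Lambda\to\infty$ gives
$$m\le\sqrt{m'l}/20+O(\sqrt\epsilon).$$
This is false for small $\epsilon$.

*Step 3: some inner block fails.* By (5) and Step 2,
$$\sum_{i=1}^l(r_i+d_i)\le2(r-2m'+2)\le2(k+2l+2)\le10k .$$
So fewer than $l/2$ inner blocks have $r_i+d_i>K$.

Let $\eta_i$ be the limit of $\|E/(1-s)\|^2+|\langle E,\ell_0\rangle|^2$, computed at block $i$. We have $\sum_i|1-j(\omega-\nu_i)|^{-2}\le1+o(1)$ uniformly in $\omega$, and the translates of $\ell_0$ become orthonormal. Hence $\sum_i\eta_i\le2\limsup\|E\|^2\le l/200$. So fewer than $l/2$ inner blocks have $\eta_i>1/100$.

Some inner block therefore has $r_i,d_i\le K<N$ and satisfies (4) in the limit. At this block take $\psi$ as in (3). Since $\psi$ decays at infinity,
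$$\limsup\|[\phi G]\|\le5\sqrt2+1/2<8 .$$
Step 1 gives $\phi\to q/p_i$, and we choose $(a_0,a_1)$ so that $q(1)=0$. Project (2) onto the span of $\ell_0,\ell_1$ and pass to the limit. As in Theorem 1, Lemma 2 gives $1\le1/2+8/20$, a contradiction. ∎

## V. Interpolation point selection

By (1), it suffices to find functions in $\mathcal F_\Omega$ that are bounded below on the axis and make $[\phi G]$ small. We may assume $G\ne0$.

Let $\mathcal K=\{c(sI-A)^{-1}B:c\in\mathbb C^{1\times n}\}$, a Hilbert space of dimension at most $n$. Define $T$ on $\mathcal K$ by $Tv=[sv]$. If $\phi$ has no poles in the open left half-plane, then $\phi(T)v=[\phi v]$. If $\phi$ is also bounded on the axis, then $\|\phi(T)\|\le\sup_\omega|\phi(j\omega)|$.

Fix a stable comparison model $G_m$ whose state matrix has eigenvalues $\lambda_1,\dots,\lambda_m$. Put
$$b(s)=\prod_{i=1}^m\frac{s+\bar\lambda_i}{s-\lambda_i},\qquad S=(1/b)(T),\qquad x=SG .$$
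The operator $S$ is a contraction with spectral radius less than one. Since $[G_m/b]=0$, we have $\|x\|\le\|G-G_m\|$. For $|a|\le1$,
$$\Big[\frac G{b-a}\Big]=(I-aS)^{-1}x,\qquad\frac1{|b(j\omega)-a|}\ge\frac12 .\tag{7}$$

### A. Selection without oversampling

For $|\alpha|=1$ and $\alpha\ne1$, the equation $b(j\omega)=\alpha$ has exactly $m$ real solutions, all simple. These are the Clark points of $b$ [12], and we denote their set by $\Omega_\alpha$. The trace estimate in the next proof is a version for contractions of the return-time identity in [13].

**Theorem 3.** For $\alpha$ in a subset of the unit circle of positive measure,
$$\|G-R_{\Omega_\alpha}\|\le4\sqrt n\,\|G-G_m\| .$$
In particular, $\kappa(n,m,r)\le4\sqrt n$ for all $r\ge m$.

*Proof.* Put $y(a)=(I-aS)^{-1}x$. By (1) and (7), the error is at most $4\|y(\alpha)\|$. The case $x=0$ is immediate, so normalize $\|x\|=1$.

Let $P=I-xx^*$ and $\eta(a)=\langle y(a),x\rangle$. From $y=x+aSy$ we get $y=\eta x+aPSy$. Hence
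$$y(a)=\eta(a)\sum_{t\ge0}a^t(PS)^tx,\qquad|a|<1 .$$
Since $y(a)\ne0$, the rational function $\eta$ has no zeros in the open disc. Also $\eta(0)=1$, so $\log|\eta|$ has mean zero on the circle.

Next, $xx^*\preceq I-(PS)(PS)^*$. Conjugating by $(PS)^t$, summing over $t$ and taking traces gives $\sum_t\|(PS)^tx\|^2\le n$. So $\|y/\eta\|^2$ has mean at most $n$ on the circle. By Jensen's inequality, $\log\|y\|^2$ has mean at most $\log n$, which proves the claim. ∎

### B. Selection with oversampling

For $|a|<1$ the vector in (7) can be much smaller, but the poles of $1/(b-a)$ then lie off the axis. We replace each such pole by a group of frequencies. The size of the group is about the square root of the number of poles of $G$ nearby.

For $\lambda\notin j\mathbb R$, let $\mu_\lambda$ be the probability measure on $\mathbb R$ with density $|\operatorname{Re}\lambda|/(\pi|j\omega-\lambda|^2)$. Let $\mu=\sum\mu_\lambda$, summed over the eigenvalues of $T$ with multiplicity. Its mass is at most $n$.

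Given finitely many distinct points $\beta_i=\sigma_i+j\nu_i$ with $\sigma_i>0$, indexed by $i\in J$, put
$$F_i(s)=\frac{\sigma_i}{\beta_i-s},\qquad I_i=[\nu_i-\sigma_i,\nu_i+\sigma_i],$$
$$b_J(s)=\prod_{i\in J}\frac{s-\beta_i}{s+\bar\beta_i},\qquad\tilde\mu=\mu+2\sum_{i\in J}\mu_{\beta_i}.$$

**Definition 1.** A finite set $\Omega_1\subset\mathbb R$ has *surplus* $D$ on an interval if
$$|\Omega_1\cap(u,v)|\ge\tilde\mu((u,v))+D$$
for all $u$ in the left third and all $v$ in the right third of the interval.

**Lemma 3.** There is an absolute constant $c_2$ with the following property. Let $M\ge2$ and $|\Omega_1|\ge2|J|$, and assume:

1. $\sum_{i\in J}|F_i|\le M$ on the closed left half-plane, and $|b_{J\setminus\{i\}}(\beta_i)|\ge1/M$ for each $i\in J$.
2. Each $I_i$, $i\in J$, contains disjoint intervals of total length at least $\eta_i\sigma_i$, on each of which $\Omega_1$ has surplus $D_i>0$, where $\eta_iD_i\ge c_2\log M$.

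Let $\Omega_0$ be a finite set of frequencies disjoint from $\Omega_1$. Let $\phi_0$ be a proper rational function with simple poles, all in $\{\beta_i:i\in J\}\cup j\Omega_0$. Then the model for $\Omega=\Omega_0\cup\Omega_1$ satisfies $\|\phi_0E\|\le6\|[\phi_0G]\|$.

The proof is given in the Appendix.

**Theorem 4.** Let $1\le m\le r$.

(a) $\kappa(n,m,r)^2\lesssim\Phi+m^3$.

(b) There is an absolute constant $c_3$ such that, if $r\ge c_3m\log(2m)$, then
$$\kappa(n,m,r)^2\lesssim1+\frac{nm\log^3(2m)}{r^2}.$$

*Proof.* Let $L\ge4$ be a parameter. In each part we find at most $r$ frequencies with $\|E\|\lesssim\sqrt L\,\|x\|$.

*Choice of a level set.* Put $a=(1-1/L)\alpha$, with $\alpha$ uniform on the unit circle. By Parseval's identity, the mean of $\|(I-aS)^{-1}x\|^2$ is at most $L\|x\|^2$, and the mean of $|b(j\omega)-a|^{-2}$ is at most $L$.

Let $\tau=1/(20m)$. The map $b$ has at most $2m-2$ critical values. The probability that $a$ lies within $\tau$ of one of them, or of $b(\infty)$, is at most $1/15$. By Markov's inequality we can fix $a$ avoiding this event, with
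$$\|(I-aS)^{-1}x\|^2\le3L\|x\|^2,\qquad\int\frac{d\mu(\omega)}{|b(j\omega)-a|^2}\le3nL.\tag{8}$$

On the disc $|w-a|<\tau$, the map $b$ then has $m$ univalent inverse branches $f_i$, with disjoint images $U_i$. Put $\beta_i=f_i(a)$. These are the poles of $1/(b-a)$, and they are the zeros of the Blaschke product $(b-a)/(1-\bar ab)$.

Each $f_i$ maps the disc of radius $\min\{\tau,1/L\}$ about $a$ into the right half-plane. The Schwarz lemma gives $|f_i'(a)|\le2\sigma_i/\min\{\tau,1/L\}$. So for $i\in J\subseteq\{1,\dots,m\}$,
$$|b_{J\setminus\{i\}}(\beta_i)|\ge\frac{2\sigma_i}{(1-|a|^2)|f_i'(a)|}\ge\tfrac12\min\{L\tau,1\}.\tag{9}$$

*Proof of (a).* Take $L=320m^3+c_4\Phi$, with $c_4$ a large absolute constant. Koebe's growth theorem [16] states that, for $\rho=|w-a|/\tau<1$,
$$\frac{|f_i'(a)||w-a|}{(1+\rho)^2}\le|f_i(w)-\beta_i|\le\frac{|f_i'(a)||w-a|}{(1-\rho)^2}.$$
Since $f_i(\alpha)$ is imaginary, the upper estimate gives $\sigma_i\le4|f_i'(a)|/L$. The lower estimate then gives
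$$|F_i(s)|\le\frac{16}{L|b(s)-a|}\quad(s\in U_i),\qquad|F_i(s)|\le\frac{320m}L\quad(s\notin U_i).\tag{10}$$
Each point lies in at most one $U_i$, and $|F_i|\le1$ on the closed left half-plane. Hence $\sum_i|F_i|\le2$ there. The $\nu_i$ are distinct, because $|F_i(j\nu_i)|=1$ forces $j\nu_i\in U_i$.

Put $n_i=\int|F_i(j\omega)|^2d\mu(\omega)$. By (8) and (10),
$$\sum_in_i\lesssim n/L.\tag{11}$$
On the axis $\operatorname{Re}F_i=|F_i|^2$. It follows that
$$\|F_i(T)v\|^2\le\|F_iv\|^2=\operatorname{Re}\langle F_i(T)v,v\rangle .$$
So the Hermitian part of $F_i(T)$ is positive semidefinite, and by the Poisson formula its trace is $n_i$. Hence $\|F_i(T)\|^2\le n_i$. Let $J=\{i:n_i>1/4\}$.

For $i\notin J$ we move the pole $\beta_i$ directly to the axis. Set $\Omega_0=\{\nu_i:i\notin J\}$ and
$$\phi_0=\frac1{b-a}\prod_{i\notin J}\frac{s-\beta_i}{s-j\nu_i}=\frac1{b-a}\prod_{i\notin J}(1-F_i)^{-1}.$$
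Then $|\phi_0|\ge1/2$ on the axis. Also
$$\prod_{i\notin J}(I-F_i(T))^{-1}=\exp\Big(\sum_{t\ge1}\frac1t\sum_{i\notin J}F_i(T)^t\Big).$$
The inner sum has norm at most $2$ for $t=1$. For $t\ge2$ it has norm at most $2^{3-t}$, by Cauchy–Schwarz. Indeed, $\|F_i(T)\|\le1/2$ for $i\notin J$, and both $\sum_i\|F_i(T)v\|^2$ and $\sum_i\|F_i(T)^*v\|^2$ are at most $\sum_i\|F_iv\|^2\le2\|v\|^2$. So the product has norm $\lesssim1$, and (8) gives $\|[\phi_0G]\|\lesssim\sqrt L\,\|x\|$.

For $i\in J$ we use a group of frequencies. Since $|F_i|^2\ge1/2$ on $jI_i$, and $|F_i(-\bar\beta_h)|\le|F_i(\beta_h)|$ for $h\ne i$, (10) gives
$$\tilde\mu(I_i)\le2n_i+4\sum_{h\in J}\operatorname{Re}F_i(-\bar\beta_h)\le2n_i+6\le26n_i .$$
Divide $I_i$ into $\lceil\sqrt{n_i}\,\rceil$ equal intervals. Each has length at least $\sigma_i/\sqrt{n_i}$, and one has $\tilde\mu$-mass at most $26\sqrt{n_i}$. Place $\lceil(26+c_2)\sqrt{n_i}\,\rceil$ new distinct frequencies in its middle third. This gives surplus $c_2\sqrt{n_i}$.

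Let $\Omega_1$ collect these frequencies. By (9), Lemma 3 applies with $M=2$ and gives $\|E\|\lesssim\sqrt L\,\|x\|$. If $J$ is empty, use (1) instead.

It remains to count. With $k=r-m+1$, (11) gives
$$|\Omega_1|\lesssim\sum_{i\in J}\sqrt{n_i}\lesssim\min\Big\{\frac nL,\sqrt{\frac{mn}L}\Big\}\le\min\Big\{\frac{rk}{c_4m},\sqrt{\frac{rk}{c_4}}\Big\}.$$
Since $r\le2\max\{m,k\}$, we get $|\Omega_1|<k$ for large $c_4$. So $|\Omega_0\cup\Omega_1|\le r$.

*Proof of (b).* Take $J=\{1,\dots,m\}$, $\Omega_0=\emptyset$ and $\phi_0=1/(b-a)$. By (9), the first condition of Lemma 3 holds with $M=10m$.

Let $Y=\{\omega:|b(j\omega)-a|\le4/L\}$. This is a union of at most $m+1$ intervals, and $\mu(Y)\le48n/L$ by (8). Under $\mu_{\beta_i}$, the boundary value $w=(b-a)/(1-\bar ab)$ is uniform on the circle, because this inner function vanishes at $\beta_i$. Since $|b-a|=(1-|a|^2)/|1+\bar aw|$, and $|1+\bar aw|\ge1/2$ on at least five sixths of the circle, we have $\mu_{\beta_i}(Y)\ge5/6$. Also $\mu_{\beta_i}(I_i)=1/2$, and the density of $\mu_{\beta_i}$ is at most $1/(\pi\sigma_i)$. So $Y\cap I_i$ has length at least $\sigma_i$.

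For an integer $d\ge1$, divide $I_i$ into $d$ intervals, each meeting $Y$ in length at least $\sigma_i/d$. Lemma 5 in the Appendix, applied to $\mu$ restricted to $Y$, selects one of them, $I_i'$, for each $i$, such that
$$Y'=Y\cap\bigcup_iI_i'\qquad\text{satisfies}\qquad\mu(Y')\lesssim\frac{n\log^2(2m)}{Ld}.$$

The sets $Y\cap I_i'$ have at most $3m+1$ distinct components in all, since each is a component of $Y$ or contains an endpoint of $I_i'$. We discard those of length zero. First place frequencies at $\tilde\mu$-spacing one along each component of $Y'$. Then add $D+1$ new frequencies in the middle third of each of the distinct components just counted, where $D=\lceil c_2d\log(10m)\rceil$. Each of them now has surplus $D$. Add further frequencies if necessary to reach $2m$.

Lemma 3 gives $\|E\|\lesssim\sqrt L\,\|x\|$. Since $\tilde\mu(Y')\le\mu(Y')+2m$, the number of frequencies is at most
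$$c_5\Big(md\log(2m)+\frac{n\log^2(2m)}{Ld}\Big)$$
for an absolute constant $c_5$. Take $c_3=2c_5$ and
$$d=\Big\lfloor\frac r{c_3m\log(2m)}\Big\rfloor,\qquad L=4+\frac{c_3n\log^2(2m)}{rd}.$$
The count is then at most $r$, and $L\lesssim1+nm\log^3(2m)/r^2$. ∎

Combining Theorems 2–4 gives the following.

**Corollary 1.** Let $2\le m\le r\le n/10$.

1. $\kappa(n,m,m)\asymp\sqrt n$.
2. If $n\ge m^2r^2$, then $\kappa(n,m,r)\asymp\sqrt{nm/(r(r-m+1))}$.
3. For fixed $m$, $\kappa(n,m,r)$ is of order $1+\sqrt n/r$, with constants depending only on $m$.
4. If $\kappa(n,m,r)\le\kappa_0$, then $r\gtrsim\sqrt{nm}/\kappa_0$. Conversely, $\kappa(n,m,r)\lesssim1$ once $r$ exceeds an absolute constant times $\sqrt{nm}\log^{3/2}(2m)$.

*Proof.* The lower bounds follow from Theorem 2. For the upper bounds, use Theorem 3 in item 1, Theorem 4(a) in items 2 and 3, and Theorem 4(b) in item 4. Here $nm/r^2\le\Phi\le nm^2/r^2$, so $\Phi\ge m^3$ in item 2. ∎

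**Remark 2.** The upper bounds use the reduced model only through (1), and $\mathcal F_\Omega$ grows with $\Omega$. They therefore hold for every superset of the constructed frequencies. For real $G$, the set $\Omega\cup(-\Omega)$ gives a real model of order at most $2r$ with the same error bound.

## VI. Discussion and conclusion

No frequency selection rule can give the method of [1] the accuracy of balanced truncation on all stable systems. At equal order $2\le m\le n/10$, the best frequencies lose a factor of order $\sqrt n$ against the $H_2$ optimum in the worst case. For large $n$, adding $k\le m$ frequencies reduces this factor to $\sqrt{n/(k+1)}$, and further oversampling reduces it to $\sqrt{nm}/r$. By Remark 1, moving the interpolation points into the right half-plane removes the dependence on $n$. These are worst-case statements, and they are consistent with the good performance reported in [1] on a benchmark.

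Several cases remain open. The lower bound does not cover $m=1$. When $n<m^2r^2$ and both $m$ and $r-m$ are large, our upper and lower bounds can differ by more than a constant. The difference is at most a factor of order $\log^{3/2}(2m)$ once $r\ge c_3m\log(2m)$. Finally, the upper bounds are proved for one output, and the effect of choosing low-rank tangential directions for several outputs is not addressed here.

## Appendix

We keep the notation of Section V-B, and write
$$|h|_i=\Big(\int|h(j\omega)|^{1/2}d\mu_{\beta_i}(\omega)\Big)^2 .$$
The next lemma adapts Ganelius's conjugate-function approach to the Erdős–Turán inequality [14]. We use Kolmogorov's inequality [15, Ch. III] in the following form. If $h$ is a proper rational function with no zeros or poles in the open right half-plane, and $h(\xi)>0$ at a point $\xi$ of that half-plane, then
$$t\,\mu_\xi\{|\arg h|\ge t\}\lesssim\int\big|\log|h|\big|\,d\mu_\xi\qquad(t>0),$$
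where the argument is the branch that vanishes at $\xi$.

**Lemma 4.** Let $h$ be a proper rational function that vanishes on $j\Omega_1$. Suppose its poles $\lambda$ lie in the open left half-plane and satisfy $\sum_\lambda\mu_\lambda\le\tilde\mu$, counted with multiplicity. Suppose $I_i$ contains disjoint intervals of total length at least $\eta\sigma_i$, on each of which $\Omega_1$ has surplus $D>0$. Then, for an absolute constant $c>0$,
$$|h(\xi)|\lesssim e^{-c\eta D}|h|_i\qquad\text{for }|\xi-\beta_i|\le\sigma_i/2 .$$

*Proof.* Assume $h(\xi)\ne0$. Reflecting the zeros of $h$ out of the right half-plane preserves $|h|$ on the axis and does not decrease $|h(\xi)|$. So assume there are no such zeros. Normalize $h$ so that $h(\xi)>0$ and $\int|h|^{1/2}d\mu_\xi=1$. Since $\log^+t\le2\sqrt t$ and $\int\log|h|\,d\mu_\xi=\log h(\xi)$,
$$\int\big|\log|h|\big|\,d\mu_\xi\le4-\log h(\xi).$$

As $\omega$ increases, every zero contributes a nondecreasing term to $\arg h(j\omega)$. Each point of $\Omega_1$ contributes a jump of at least $\pi$. Between $u$ and $v$, the poles decrease the argument by at most $\pi\tilde\mu((u,v))$. So the argument increases by at least $\pi D$ between the outer thirds of each given interval. Hence $|\arg h|\ge\pi D/2$ almost everywhere on one of those thirds.

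The density of $\mu_\xi$ is $\gtrsim1/\sigma_i$ on $I_i$. Kolmogorov's inequality therefore gives $\eta D\lesssim4-\log h(\xi)$. Finally $\mu_\xi\lesssim\mu_{\beta_i}$, so $|h|_i\gtrsim1$. ∎

*Proof of Lemma 3.* Put $y=[\phi_0G]$. Among strictly proper $\chi\in\mathcal F_{\Omega_1}$ with
$$\chi(\beta_i)=0,\qquad\chi'(\beta_i)=b_J'(\beta_i)\qquad(i\in J),$$
choose one that minimizes the norm of $w=\chi(T)y$. The constraints can be met because $|\Omega_1|\ge2|J|$.

It suffices to show that $\|w\|\le\|y\|$. Indeed, the functions
$$\phi_1=(1-\chi/b_J)\phi_0,\qquad\phi_2=\chi\phi_0$$
have no poles at the $\beta_i$, so they belong to $\mathcal F_\Omega$. On the axis $|\phi_0|\le|\phi_1|+|\phi_2|$. Moreover, $[\phi_1G]=y-(1/b_J)(T)w$ and $[\phi_2G]=w$. So (1) gives $\|\phi_0E\|\le2\|y\|+4\|w\|$.

By minimality, the functional $\tilde\chi\mapsto\langle\tilde\chi(T)y,w\rangle$ on strictly proper $\tilde\chi\in\mathcal F_{\Omega_1}$ is a combination of the constraints, say $\sum_i\big(a_i\tilde\chi(\beta_i)+a_i'\tilde\chi'(\beta_i)\big)$. Taking $\tilde\chi(s)=1/(j\omega-s)$ with $\omega\in\Omega_1$ shows that
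$$h(s)=\langle(sI-T)^{-1}y,w\rangle-\sum_{i\in J}\Big(\frac{a_i}{s-\beta_i}+\frac{a_i'}{(s-\beta_i)^2}\Big)$$
vanishes on $j\Omega_1$. Taking $\tilde\chi=\chi$ shows that $\|w\|^2=\sum_ia_i'b_J'(\beta_i)$.

Let $\Gamma_i$ be the circle with center $\beta_i$ and radius $\sigma_i/(2M)$. On the disc it bounds, the Schwarz lemma gives $|b'_{J\setminus\{i\}}|\le1/\sigma_i$, so $|b_{J\setminus\{i\}}|\ge1/(2M)$. Thus $\Gamma_i$ encloses no other pole of $h$, and $|b_J|\gtrsim M^{-2}$ on $\Gamma_i$. Put
$$\Sigma=\frac1{2\pi}\sum_i\oint_{\Gamma_i}|h(\xi)|\,|d\xi| .$$
The residue of $hb_J$ at $\beta_i$ is $-a_i'b_J'(\beta_i)$. Therefore $\|w\|^2\le\Sigma$.

We next show that
$$\sum_i\sigma_i|h|_i\lesssim M\big(\|y\|\|w\|+\Sigma\big).\tag{12}$$
Consider a transform $Z(s)=\int d\vartheta(\lambda)/(s-\lambda)$ of a finite positive measure $\vartheta$ on the closed left half-plane. It has nonnegative real part in the right half-plane, so $|Z|^{1/2}\le\sqrt2\operatorname{Re}Z^{1/2}$. Hence $|Z|_i\le2|Z(\beta_i)|$, and
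$$\sum_i\sigma_i|Z|_i\le2\int\sum_i|F_i|\,d\vartheta\le2M\|\vartheta\| .$$
Since $|h_1+h_2|_i\le2|h_1|_i+2|h_2|_i$, the same bound holds for complex measures up to a constant, with $\|\vartheta\|$ the total variation.

The first term of $h$ is the transform of $y(j\omega)w(j\omega)^*d\omega/(2\pi)$, whose variation is at most $\|y\|\|w\|$. On the axis, the remaining part of $h$ equals
$$\frac1{2\pi j}\sum_i\oint_{\Gamma_i}\frac{h(\xi)\,d\xi}{s-\xi}.$$
There its complex conjugate is the transform of a measure of variation at most $\Sigma$ on the reflected circles. This proves (12).

Finally, apply Lemma 4 to $b_J^2h$. Its poles are among the eigenvalues of $T$ and the points $-\bar\beta_i$, the latter at most double. Together with (12), this gives
$$\Sigma\lesssim M^{4-cc_2}\sum_i\sigma_i|h|_i\lesssim M^{5-cc_2}\big(\|y\|\|w\|+\Sigma\big).$$
Since $M\ge2$, a large enough $c_2$ yields $\Sigma\le\frac12(\|y\|\|w\|+\Sigma)$. Thus $\|w\|^2\le\Sigma\le\|y\|\|w\|$. ∎

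**Lemma 5.** Let $\vartheta$ be a finite positive measure on $\mathbb R$ without atoms. Suppose each of $m$ bounded intervals is divided into $d$ subintervals. Then one subinterval of each can be chosen so that their union has measure $\lesssim\vartheta(\mathbb R)\log^2(2m)/d$.

*Proof.* After applying the normalized distribution function, we may take $\vartheta$ to be Lebesgue measure on $[0,1]$. Whenever a family contains a subinterval of length at most $1/(md)$, choose it. These choices cost at most $1/d$ in total.

Each remaining family has at least $d/2$ subintervals with lengths in $(1/(md),2/d]$. To such a subinterval with length in $(2^{-t-1},2^{-t}]$, assign the half-open dyadic interval of length $2^{-t}$ that contains its left endpoint. The subinterval is covered by this dyadic interval and its right neighbor. At most two members of one family receive the same dyadic interval, so each family receives at least $d/4$ of them. Only $O(\log(2m))$ values of $t$ occur.

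Select every dyadic interval of these lengths independently with probability $\rho=\min\{1,4\log(4m)/d\}$. A given family is missed with probability at most $1/(4m)$. The selected intervals and their right neighbors have expected total length $\lesssim\rho\log(2m)$. By Markov's inequality, some outcome misses no family and has at most twice this expected length. From each remaining family, choose a subinterval whose dyadic interval was selected. ∎

## References

[1] J. Jonas and B. Bamieh, "An iterative tangential interpolation algorithm for model reduction of MIMO systems," arXiv:2506.03410.

[2] Y. Nakatsukasa, O. Sète, and L. N. Trefethen, "The AAA algorithm for rational approximation," *SIAM J. Sci. Comput.*, vol. 40, 2018.

[3] S. Gugercin, A. C. Antoulas, and C. Beattie, "$H_2$ model reduction for large-scale linear dynamical systems," *SIAM J. Matrix Anal. Appl.*, vol. 30, 2008.

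[4] S. Gugercin, "An iterative SVD-Krylov based method for model reduction of large-scale dynamical systems," *Linear Algebra Appl.*, vol. 428, 2008.

[5] C. T. Mullis and R. A. Roberts, "The use of second-order information in the approximation of discrete-time linear systems," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 24, 1976.

[6] A. Yousuff, D. A. Wagie, and R. E. Skelton, "Linear system approximation via covariance equivalent realizations," *J. Math. Anal. Appl.*, vol. 106, 1985.

[7] S. A. Denisov and M. L. Yattselev, "On AAA approximants on an interval to Nevanlinna-Pick functions and Pólya frequency series," arXiv:2608.24611.

[8] L. Baratchart, S. Chevillard, and T. Qian, "Minimax principle and lower bounds in $H^2$-rational approximation," arXiv:1501.01161.

[9] L. Baratchart, A. Borichev, S. Chevillard, C. Coiffard Marre, and R. Zarouf, "Lower bounds in $H^2$-rational approximation to Blaschke products," arXiv:2603.16295.

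[10] G. Halász, "On the first and second main theorem in Turán's theory of power sums," in *Studies in Pure Mathematics*, Birkhäuser, 1983.

[11] T. Erdélyi, "Inequalities for exponential sums," *Sb. Math.*, vol. 208, 2017.

[12] D. N. Clark, "One dimensional perturbations of restricted shifts," *J. Analyse Math.*, vol. 25, 1972.

[13] F. A. Grünbaum, L. Velázquez, A. H. Werner, and R. F. Werner, "Recurrence for discrete time unitary evolutions," *Commun. Math. Phys.*, vol. 320, 2013.

[14] T. Ganelius, "Sequences of analytic functions and their zeros," *Ark. Mat.*, vol. 3, 1954.

[15] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[16] P. L. Duren, *Univalent Functions*, Springer, 1983.
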